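# A Square-Root Law for Learning from Stochastic Chains of Thought

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of a teacher's reasoning must a learner see? For deterministic semiautomata running for $T$ steps, Rajaraman et al. (2026b) showed that a self-generated curriculum needs only $2^{\widetilde O(\sqrt{\log T})}$ intermediate states. They left open the case of a teacher that samples its steps, as language models do. We show that for log-linear (softmax) teachers, the optimal exponent of $T$ is $1/2$.

(i) A polynomial-time algorithm matches the reward of any $d$-parameter teacher to within $\varepsilon$ after seeing $\widetilde O(d\sqrt T/\varepsilon)$ states in total. It can also match the teacher's answer distribution, at an additional cost only polylogarithmic in $T$. For large $T$, this is a vanishing fraction of a single chain of thought.

(ii) If one-way functions exist, no polynomial-time learner achieves a smaller exponent.

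(iii) Under the same assumption, three more direct extensions of the deterministic theory all require $\Omega(T)$ states. In particular, no efficient reduction to next-token prediction is sublinear for all stochastic model classes.

## 1 Introduction

Chain-of-thought supervision can make an intractable learning problem tractable. Fitting the final answers of a long computation is often computationally hard, even when fitting its individual steps is easy (Joshi et al., 2025). The price is that each demonstration contains $T$ labels.

Rajaraman et al. (2026b) showed that most of these labels are unnecessary when the computation is a deterministic semiautomaton. Their learner cuts long problems into short ones, finds the pieces it gets wrong, and asks for supervision there. Determinism is essential to this approach: a piece is wrong exactly when the learner and the teacher end it in different states.

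A stochastic teacher disagrees even with a perfect copy of itself. Its trace can contain $\Omega(T)$ bits of fresh randomness, so a few states do not determine the rest. Its answer may also be decided by a bias of order $1/\sqrt T$ per step, which takes $\Omega(T)$ one-step samples to detect. Rajaraman et al. list stochastic transitions as an open direction. We address the resulting question:

> *Can an efficient learner reproduce a stochastic reasoner while seeing only a vanishing fraction of its reasoning, and how small can that fraction be?*

### 1.1 Contributions

**Section 3: $\sqrt T$ states suffice.** We give a polynomial-time learner for log-linear semiautomata whose query complexity grows as $\widetilde O(\sqrt T)$. It needs no optimization oracle and no assumption of coverage, mixing or low entropy. The state space may be exponentially large.

Its main subroutine applies to arbitrary Markov models. Given a model that is $\varepsilon$ worse than the teacher, it makes $\widetilde O(\sqrt T/\varepsilon)$ queries and returns one-step preference pairs that separate the two. It finds these pairs by reading some teacher segments that went unexpectedly well, and asking the teacher to relabel some of the model's segments that went unexpectedly badly.

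**Section 4: $\sqrt T$ states are necessary.** Assuming one-way functions, we prove a matching lower bound against all polynomial-time learners. For answer distributions it also matches the factor $d/\varepsilon$, up to an arbitrarily small power of $T$. We then identify three changes to the problem, each of which raises the exponent to $1$.

| Teacher | Setting | Exponent of $T$ for efficient learners |
|---|---|---|
| Deterministic | next-token prediction oracle | $0$ (Rajaraman et al., 2026b) |
| **Stochastic, log-linear** | **match reward or answer distribution** | **$1/2$** (Theorems 2 and 3) |
| Stochastic, log-linear | same goals, one query per trace | $1$ (Theorem 4a) |
| Stochastic, log-linear | match the whole terminal state in total variation | $1$ (Theorem 4b) |
| Stochastic, general | next-token prediction oracle | $1$ (Theorem 4c) |

### 1.2 Organization

Section 2 defines the problem and summarizes the results. Sections 3 and 4 state the upper and lower bounds. Section 5 explains the analysis, and Section 6 discusses limitations and open questions. Related work and all proofs are in the appendices.

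## 2 Problem Setting and Overview of Results

### 2.1 Preliminaries: Stochastic Semiautomata

A *stochastic semiautomaton* is a kernel $\pi:S\times\Sigma\to\Delta(S)$ on a finite state space $S$. On an *instance* $x=(s_0,w_{1:T})$, it generates a *trace* by drawing $s_t\sim\pi(\cdot\mid s_{t-1},w_t)$ for $t=1,\dots,T$. The unknown teacher is $\pi^\star$, and instances come from an arbitrary distribution $\rho$.

**Definition 1 (Log-linear class).** Fix known base weights $\pi_0\ge0$ and known features $\phi(s,w,s')\in\mathbb R^d$ with $\|\phi\|_2\le1$. For $\theta\in\mathbb R^d$, let
$$\pi_\theta(s'\mid s,w)\ \propto\ \pi_0(s'\mid s,w)\,e^{\langle\theta,\phi(s,w,s')\rangle}.$$
The teacher is $\pi^\star=\pi_{\theta^\star}$ with $\|\theta^\star\|_2\le R$, where $R\ge1$ is known.

The learner accesses the class only by evaluating $\phi$ and sampling one step of $\pi_\theta$. We count these as unit-time operations. Samplers with exponentially small error suffice throughout.

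This is the linear softmax model used in the theory of language model post-training (e.g., Foster et al., 2025). It includes a sliding-window language model with a frozen network and a trainable output layer. It also includes a linear softmax policy in any Markov decision process that can be simulated: put the last action in the state and the environment dynamics in $\pi_0$.

### 2.2 Setting: Interactive Supervision from a Stochastic Teacher

**Definition 2 (Trace oracle).** The learner may *open a run* on any instance of any length. The oracle samples an independent trace of $\pi^\star$ and keeps it hidden. A *query* names an open run and a time $t$, and returns the state $s_t$ of that run.

For a deterministic teacher, this is the interactive chain-of-thought oracle of Rajaraman et al. (2026b). As they do, we write $n_{\rm query}$ for the number of queries and $n_{\rm sample}$ for the number of draws from $\rho$.

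A *test* is a function $r(x,s)\in[0,1]$. Its value under a model $\pi$ is $J_r(\pi)=\mathbb E_{x\sim\rho}\mathbb E_\pi[r(x,s_T)]$.

**Problem 1.** With probability at least $1-\delta$, output a model $\widehat\pi$ that meets one of the following goals.

- **(R) Reward.** Given a verifier $r$ that can be evaluated during training, achieve $J_r(\widehat\pi)\ge J_r(\pi^\star)-\varepsilon$.
- **(D) Answer distribution.** Given a map $\mathrm{ans}:S\to[K]$, let $q_x$ and $\widehat q_x$ be the laws of $\mathrm{ans}(s_T)$ on $x$ under $\pi^\star$ and $\widehat\pi$. Achieve $\mathbb E_{x\sim\rho}\mathrm{TV}(q_x,\widehat q_x)\le\varepsilon$.

The output model has no access to the teacher or the verifier. Goal (D) uses no verifier at all.

### 2.3 Overview of Results

**Main result (informal; see Theorems 2 and 3).** *For log-linear classes, both goals can be met in polynomial time with $\sqrt T\cdot\mathrm{poly}(d,K,1/\varepsilon,\log(RT/\delta))$ queries. If one-way functions exist, then $\sqrt T$ cannot be replaced by $T^{1/2-\kappa}$ for any constant $\kappa>0$.*

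**Comparison with non-curriculum baselines.**

- *Full chains of thought.* Maximum likelihood on $\widetilde O(d/\varepsilon^2)$ complete traces meets both goals (Foster et al., 2024). Each trace costs $T$ queries.
- *Final answers only.* Exhaustive search over a net of parameters meets both goals with a number of queries polylogarithmic in $T$, but takes time exponential in $d$. A polynomial lower bound must therefore be computational.

## 3 Learning with $\widetilde O(\sqrt T)$ Queries

### 3.1 Algorithm Template: Preference Pairs as Cutting Planes

A *preference pair* $(s,w,s^+,s^-)$ consists of a context, a next state $s^+$ produced by the teacher, and a next state $s^-$ produced by the current model $\pi$. The *margin* of a multiset $\mathcal D$ of pairs is
$$\mathsf m(\mathcal D)=\sum_{(s,w,s^+,s^-)\in\mathcal D}\left[\ln\frac{\pi^\star(s^+\mid s,w)}{\pi(s^+\mid s,w)}-\ln\frac{\pi^\star(s^-\mid s,w)}{\pi(s^-\mid s,w)}\right].$$
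For $\pi=\pi_\theta$ the normalizing constants cancel, so
$$\mathsf m(\mathcal D)=\langle\theta^\star-\theta,\,z(\mathcal D)\rangle,\qquad z(\mathcal D)=\sum_{\mathcal D}\big[\phi(s,w,s^+)-\phi(s,w,s^-)\big].\tag{1}$$
The learner can compute $z(\mathcal D)$. A dataset with positive margin thus gives a hyperplane that separates $\theta$ from $\theta^\star$. A cutting-plane method needs only $\widetilde O(d)$ such hyperplanes, so the task is to find each one with few queries.

### 3.2 Scoring Segments at Every Scale

We assume that $T=B^2$ with $B=2^H$. This can be arranged by appending dummy steps at which every kernel stays in place, which increases $T$ by less than a factor of four.

Let $\mathcal I$ consist of the dyadic intervals $I=(a,b]\subseteq(0,T]$ of length $|I|=2^{h_I}$, where $0\le h_I\le H$. We call $h_I$ the *height* of $I$. If $h_I\ge1$, let $I'$ and $I''$ be the left and right halves of $I$. For $\varepsilon\in(0,1]$, set
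$$c_I=\frac{|I|}{B},\qquad\beta=\frac\varepsilon2,\qquad\gamma=\frac{\beta}{H+1}.$$

Fix a model $\pi$, a test $r$ and an instance $x$. Define the model's value function and a concave transform of it:
$$V_t(s)=\mathbb E_\pi[r(x,s_T)\mid s_t=s],\qquad W_t=V_t-\beta V_t^2.$$
Let $\mathrm{clip}_c$ denote projection onto $[-c,c]$. For $I=(a,b]$, define
$$A_I=W_b(s_b)-W_a(s_a),\qquad M_I=\mathrm{clip}_{c_I}(A_I)-\mathbb E_\pi[\mathrm{clip}_{c_I}(A_I)\mid s_a],$$
$$v_I=\mathbb E_\pi\big[(V_b(s_b)-V_a(s_a))^2\mid s_a\big],\qquad U_I=\min\{c_I^2,v_I\}.$$
The *score* of $I$ is $D_I=M_I$ if $h_I=0$. Otherwise it is
$$D_I=M_I-M_{I'}-M_{I''}+\gamma h_I\big(U_{I''}-\mathbb E_\pi[U_{I''}\mid s_a]\big).\tag{2}$$

The score depends on a trace only through the states at the two ends and the midpoint of $I$. All expectations in its definition are under the learner's own model, so they cost no queries. We write $D^+=\max\{D,0\}$ and $D^-=\max\{-D,0\}$.

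**Algorithm 1: $\mathsf{Contrast}(\pi,r,\rho,\varepsilon,\delta)$**

Set the budget $\Lambda=200B(H+1)\ln(e/\delta)/\varepsilon$ and let $\mathcal D=\emptyset$. Repeat the following *draw* until the total charge reaches $\Lambda$, and then return $\mathcal D$.

1. Sample $x\sim\rho$, a uniform height in $\{0,\dots,H\}$, and a uniform interval $I=(a,b]$ of that height. Open a new run on $x$ and query $s_a$.
2. Flip a fair coin.
   - *Heads (teacher segment).* Query the midpoint of $I$, if there is one, and $s_b$. Accept with probability $D_I^+/(5c_I)$. On acceptance, query the rest of the segment. For each $t\in I$, add the pair $(s_{t-1},w_t,s_t,s^-)$, with a fresh $s^-\sim\pi(\cdot\mid s_{t-1},w_t)$.
   - *Tails (learner segment).* Generate $s_{a+1},\dots,s_b$ from $s_a$ using $\pi$. Accept with probability $D_I^-/(5c_I)$. On acceptance, for each $t\in I$, obtain $s^+$ from a new length-one run on $(s_{t-1},w_t)$, and add the pair $(s_{t-1},w_t,s^+,s_t)$.
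3. Charge $3$ for the draw, plus $|I|$ if the segment was accepted.

**Theorem 1 (Separating a model from its teacher).** *Let $\pi$ and $\pi^\star$ be any two kernels with the same supports. Algorithm 1 makes at most*
$$2\Lambda=O\big(\varepsilon^{-1}\sqrt T\,\log(2T)\log(e/\delta)\big)$$
*queries and returns at most $2\Lambda$ pairs. If $J_r(\pi^\star)-J_r(\pi)\ge\varepsilon$, then $\mathsf m(\mathcal D)\ge2$ with probability at least $1-\delta$.*

*With additional failure probability $\delta$, the algorithm can be implemented in time $\mathrm{poly}(T,1/\varepsilon,1/\delta)$, given a sampler for $\pi$ and evaluations of $r$.*

The proof is in Appendix B. It uses no parametric assumption. Hence any online learner that can be presented with a margin-$2$ dataset of size $2\Lambda$ at most $M$ times proposes an $\varepsilon$-good model within $\widetilde O((M+1)\sqrt T/\varepsilon)$ queries.

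### 3.3 Main Result: Polynomial-Time Learning

Let $\iota=\log(2dRT/(\varepsilon\delta))$.

**Algorithm 2: $\mathsf{AutoContrast}$**

1. Draw $n=\Theta(d\iota/\varepsilon^2)$ instances, with empirical distribution $\widehat\rho$. For goal (D), estimate each $q_x$ to total variation $\varepsilon$ from independent final answers. Call the estimate $\widetilde q_x$.
2. For $j=1,\dots,N=\Theta(d\iota)$, obtain a proposal $\theta_j$ from Vaidya's cutting-plane method (Fact 7 in Appendix C).
   - If $\|\theta_j\|_2>R+1$, give the method the cut $-\theta_j$ and go to the next round.
   - For goal (R), set $r_j=r$.
   - For goal (D), estimate each answer law of $\pi_{\theta_j}$ to total variation $\varepsilon$ by simulation, obtaining $\widetilde p_x$. If $\mathbb E_{\widehat\rho}\mathrm{TV}(\widetilde p_x,\widetilde q_x)\le3\varepsilon$, output $\pi_{\theta_j}$. Otherwise set $r_j(x,s)=\mathbf 1\{\widetilde q_x(\mathrm{ans}(s))>\widetilde p_x(\mathrm{ans}(s))\}$.
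   - Run $\mathcal D_j\leftarrow\mathsf{Contrast}(\pi_{\theta_j},r_j,\widehat\rho,\varepsilon,\delta/(8N))$ and give the method the cut $z(\mathcal D_j)$. Leave the loop if this vector is zero or the method halts.
3. For goal (R), estimate to within $\varepsilon$ the reward on $\widehat\rho$ of each proposal of norm at most $R+1$. Output the one with the largest estimate.

**Theorem 2 (Main guarantee).** *For every log-linear class and every $\rho$, Algorithm 2 with accuracy parameter $\varepsilon/6$ solves Problem 1. It outputs a log-linear model and runs in time $\mathrm{poly}(d,T,K,\log R,1/\varepsilon,1/\delta)$. For goal (R),*
$$n_{\rm query}=O\!\left(\frac{d\sqrt T}{\varepsilon}\,\iota^3\right),\qquad n_{\rm sample}=O\!\left(\frac{d\,\iota}{\varepsilon^2}\right).$$
*Goal (D) has the same bounds, plus $O(d\iota(K+\iota)/\varepsilon^4)$ queries for final answers.*

The proof is in Appendix C.

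**Remark 1 (Random reasoning with a determined answer).** Suppose the teacher's trace is random but its terminal state is a function of $x$. Then one query per training instance supplies the verifier. Theorem 2 therefore covers the terminal-state prediction objective of Rajaraman et al. (2026b), with no dependence on the number of possible answers.

**Remark 2 (Misspecification).** The proof also covers any Markov teacher whose one-step log-probabilities are within $1/(4\Lambda)=\widetilde\Theta(\varepsilon/\sqrt T)$ of those of $\pi_{\theta^\star}$.

## 4 Lower Bounds

In this section we assume that one-way functions secure against polynomial-size circuits exist. Let $\lambda$ be a security parameter. The quantities $T\ge\lambda$, $m$ and $1/\varepsilon$ are arbitrary polynomially bounded functions of $\lambda$, with $T$ even.

A learner is *efficient* if it runs in time $\mathrm{poly}(\lambda)$ and outputs a sampling circuit, which need not belong to the class. It *succeeds* if it meets its goal with probability at least $3/4$ for every teacher in the class. The bounds below hold for all sufficiently large $\lambda$. Every class we construct has polynomial-time samplers, and features where applicable.

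### 4.1 Main Result: The Square Root Is Optimal

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for log-linear classes with $d=m\lambda$, $R=\mathrm{poly}(\lambda)$, states of $O(\lambda)$ bits, and $K=2$.*

1. *For every $\varepsilon\le\varepsilon_0$, there is such a class on which every efficient learner that succeeds at (D) makes $\Omega(m\sqrt T/\varepsilon)$ queries.*
2. *There is such a class on which every efficient learner that succeeds at (R) with $\varepsilon=1/16$ makes $\Omega(m\sqrt T)$ queries, even though verifier calls are free.*

Take $\lambda\approx T^\kappa$ for any constant $\kappa>0$. The first bound becomes $\Omega(d\,T^{1/2-\kappa}/\varepsilon)$, which matches the leading term of Theorem 2 in all three parameters.

### 4.2 Three Formulations That Require Linear Supervision

One could extend the deterministic theory more literally. The oracle could return an independent sample of the state at time $t$. The goal could be the KL divergence of the terminal state, as Rajaraman et al. (2026b) suggest. The class could be arbitrary and accessed through log-loss minimization. Each of these choices rules out sublinear supervision.

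**Theorem 4.** *In each setting below, there is a class on which every efficient learner that succeeds with $\varepsilon=1/16$ makes $\Omega(T)$ queries.*

- **(a)** *The class is log-linear with $d=\lambda$, the goal is (R) or (D) with $K=2$, and each run may be queried only once.*
- **(b)** *The class is log-linear with $d=\lambda$, and the goal is to match the law of the entire terminal state in total variation. By Pinsker's inequality, the bound also holds for KL error $1/128$.*
- **(c)** *The class $\Pi$ is finite, with $\log|\Pi|,\log|S|=O(\lambda^2)$, and the goal is (R) or (D) with $K=2$. Next-state maximum likelihood over $\Pi$ can be solved in polynomial time on every dataset with nonnegative weights.*

In part (c), the next-token prediction oracle is itself efficient. The bound therefore applies to every efficient procedure built on that oracle, including reweighting, boosting and training on filtered self-generated data. Both theorems are proved in Appendix D.

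## 5 Overview of Analysis Techniques

### 5.1 Selection Can Replace Estimation

Suppose the teacher takes $\pm1$ steps with a bias of $1/\sqrt T$ toward the rewarded side, while the model is unbiased. A random teacher step has expected log-likelihood ratio of order $1/T$. A step chosen *because it increased the model's value* has log-likelihood ratio of order $1/\sqrt T$. So $\sqrt T$ selected steps give a constant margin, although so few samples cannot estimate the bias.

Selection by outcome can also bias the data against the true teacher. We control this by selecting from both sides. Let $P$ and $Q$ be the probabilities of a segment under the teacher and the model, and let $D$ be its score. Then
$$D^+\big(P-\sqrt{PQ}\big)+D^-\big(Q-\sqrt{PQ}\big)=\tfrac12D\,(P-Q)+\tfrac12|D|\big(\sqrt P-\sqrt Q\big)^2.\tag{3}$$
The left side governs an exponential moment of the margin. On the right, the first term is the discrepancy that the score measures, and the second is nonnegative.

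### 5.2 Clipping Assigns Each Change in Value to a Scale

The reward gap is a sum of increments of $V$ along the teacher's trace. It may come from many small increments or from a few large ones at unknown times. Uniformly sampled steps miss the large ones, and reading long segments is too expensive for the small ones.

The difference $M_I-M_{I'}-M_{I''}$ isolates the part of an increment that is clipped at one scale and retained at the next. Each score is at most $5c_I$ in absolute value, and the $c_I$ sum to $B$ at each height. Inspecting intervals at rate $c_I$ thus costs $O(B)$ queries per height.

Reading the accepted intervals costs about $|I|\cdot\mathbb E|D_I|$ per interval. Since $|y-\mathrm{clip}_c(y)|\le y^2/(4c)$, this is $O(BU_I)$. Under the model, $V_t(s_t)$ is a bounded martingale, so the $U_I$ at one height have total expectation at most one. Both costs are then of order $B=\sqrt T$.

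### 5.3 Paying for Distribution Shift

The intervals actually start at the teacher's states. Along the teacher's trace, $V_t(s_t)$ is not a martingale, and $\sum_IU_I$ can be large. The concave transform and the last term of (2) are chosen so that the scores then sum to more than the reward gap, with a surplus proportional to $\sum_IU_I$. Expensive draws thus produce proportionally more margin, and a fixed query budget suffices.

## 6 Discussion

Randomness in a teacher's reasoning raises the cost of supervision from subpolynomial to polynomial in $T$. For log-linear teachers, a curriculum still gives a quadratic saving, and no efficient learner can improve the exponent.

### 6.1 Limitations of the Formulation

Theorem 1 holds for arbitrary Markov models, but our efficient learner needs known log-linear features. Theorem 4c shows that some structure beyond efficient next-token prediction is necessary. We charge one unit per teacher state, regardless of its size. Simulation and verifier calls count only toward running time, whose polynomial degree we have not optimized.

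### 6.2 Technical Questions

- **General classes.** Does a natural training oracle with negative examples give $\widetilde O(\sqrt T\log|\Pi|)$ queries for every finite class?
- **Small vocabularies.** A transition in Theorem 3 can emit $\lambda$ bits. If each state has only a constant number of successors, Theorem 2 still applies, but we do not know whether its exponent is optimal.
- **Entropy.** Can $\sqrt T$ be replaced by the square root of the entropy of the trace, up to subpolynomial factors?

## Appendix A: Additional Related Work

**Chain-of-thought learning.** The closest work is Rajaraman et al. (2026b), whose query model we extend. They also obtain $O(\log T)$ dependence for deterministic classes with a finite mistake bound.

Joshi et al. (2025), Hanneke et al. (2026), Li (2026) and Altabaa et al. (2026) study how many complete traces are needed for deterministic generators. Rajaraman et al. (2026a) reduce this number by selecting prompts. For stochastic generators, Foster et al. (2024) analyze maximum likelihood on complete trajectories, and Doron-Arad et al. (2026) compare full-trace and end-to-end sample complexity. Joshi et al. (2026, Remark 7.4) apply boosting to stochastic traces with deterministic answers. Each complete trace in these works costs $T$ queries in our model. We know of no earlier efficient guarantee that is sublinear in $T$ for stochastic log-linear semiautomata.

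**Techniques we build on.** Telescoping the learner's value function along an expert's states underlies the methods of Bagnell et al. (2003) and Ross and Bagnell (2014). Relabeling the learner's states comes from DAgger (Ross et al., 2011). Our margin is the log-ratio statistic of direct preference optimization (Rafailov et al., 2023), and Chen et al. (2024) apply that statistic to teacher outputs paired with self-generated ones.

Sampling one level of a telescoping sum is the idea of randomized multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). The square-root likelihood-ratio moment is standard in density estimation (Zhang, 2006). Leaking a cryptographic secret through rare examples goes back to work on computational sample complexity (Decatur et al., 1999; Servedio, 2000). Kearns et al. (1994) use pseudorandom functions to prove hardness of learning distributions.

## Appendix B: Analysis of $\mathsf{Contrast}$ (Proof of Theorem 1)

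### B.1 Properties of the Scores

**Lemma 5.** *Fix $\pi$, $r$ and $x$. For every $I=(a,b]\in\mathcal I$ and every $s_a$:*

1. *$\mathbb E_\pi[D_I\mid s_a]=0$ and $|D_I|\le5c_I$.*
2. *$|I|\cdot\mathbb E_\pi[|D_I|\mid s_a]$ is at most $2/B$ if $h_I=0$, and at most $5BU_I$ otherwise.*

*Moreover, for every sequence of states $s_0,\dots,s_T$,*
$$\sum_{I\in\mathcal I}D_I\ \ge\ r(x,s_T)-V_0(s_0)-\beta+\gamma\sum_{I\in\mathcal I}U_I.\tag{4}$$

**Proof.** Write $\mathbb E$ for $\mathbb E_\pi[\cdot\mid s_a]$ and $c$ for $c_I\le1$.

Under $\pi$, the process $V_t(s_t)$ is a martingale in $[0,1]$. Since $\beta\le1/2$, the map $y\mapsto y-\beta y^2$ is $1$-Lipschitz on $[0,1]$. Therefore
$$|A_I|\le1,\qquad\mathbb EA_I=-\beta v_I,\qquad\mathbb EA_I^2\le v_I.$$
Let $e_I=\mathrm{clip}_c(A_I)-A_I$. Then $|e_I|=(|A_I|-c)^+\le A_I^2/(4c)$, and $M_I-A_I=e_I-\mathbb Ee_I+\beta v_I$. It follows that
$$\mathbb EM_I=0,\qquad|M_I|\le2c,\qquad\mathbb E|M_I-A_I|\le\frac{v_I}{2c}+\beta v_I\le\frac{v_I}{c}.\tag{5}$$
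This proves items 1 and 2 when $h_I=0$.

Now let $h_I\ge1$. Write $D_I=N_I+\gamma h_IY_I$, where
$$N_I=M_I-M_{I'}-M_{I''},\qquad Y_I=U_{I''}-\mathbb EU_{I''}.$$
Both have mean zero, by the Markov and tower properties.

We first bound $N_I$. Orthogonality of martingale increments gives $v_I=v_{I'}+\mathbb Ev_{I''}$. Since $A_I=A_{I'}+A_{I''}$, applying (5) to the three intervals gives
$$|N_I|\le4c,\qquad\mathbb E|N_I|\le\frac{v_I}{c}+\frac{v_{I'}+\mathbb Ev_{I''}}{c/2}=\frac{3v_I}{c}.$$
Together these imply $\mathbb E|N_I|\le4U_I/c$.

For $Y_I$, note that
$$U_{I'}+\mathbb EU_{I''}\le\min\{c^2/2,\ v_I\}\le U_I.$$
Consequently,
$$|Y_I|\le c^2/4,\qquad\mathbb E|Y_I|\le2U_I,\qquad Y_I\ge U_{I'}+U_{I''}-U_I.\tag{6}$$
As $\gamma h_I\le1/2$, we obtain $|D_I|\le5c$ and $\mathbb E|D_I|\le5U_I/c$. Since $|I|/c=B$, items 1 and 2 follow.

It remains to prove (4). Let $\mathcal I_H$ be the intervals of height $H$, which partition $(0,T]$. For these intervals $c_I=1$, so no clipping occurs, $U_I=v_I$, and $M_I=A_I+\beta U_I$. Telescoping over heights and then over time gives
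$$\sum_{h_I=0}M_I+\sum_{h_I\ge1}N_I=\sum_{I\in\mathcal I_H}M_I=W_T(s_T)-W_0(s_0)+\beta\sum_{I\in\mathcal I_H}U_I.$$

Next, sum the last inequality of (6) with weights $\gamma h_I$. An interval of height $h<H$ appears with coefficient $\gamma(h+1)-\gamma h=\gamma$. An interval of height $H$ appears with coefficient $-\gamma H=\gamma-\beta$. Hence
$$\gamma\sum_{h_I\ge1}h_IY_I\ \ge\ \gamma\sum_{I\in\mathcal I}U_I-\beta\sum_{I\in\mathcal I_H}U_I.$$
Add the last two displays, and use $W_T(s_T)\ge r(x,s_T)-\beta$ and $W_0\le V_0$. ∎

Item 1 also shows that the acceptance probabilities in Algorithm 1 lie in $[0,1]$.

### B.2 Margin per Unit of Charge

Let $Z=\sum_Ic_I=B(H+1)$ and $\mu=\varepsilon/(200Z)$. A draw selects the interval $I$ with probability $c_I/Z$.

**Lemma 6.** *Suppose that $J_r(\pi^\star)-J_r(\pi)\ge\varepsilon$. Let $X$ be the margin of the pairs added by one draw, and let $C$ be its charge. Then $\mathbb E\exp(-X/2+\mu C)\le1$.*

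**Proof.** Condition on $x$, $I=(a,b]$ and $s_a$. Let $P(\tau)$ and $Q(\tau)$ be the probabilities of the segment $\tau=s_{a+1:b}$ under $\pi^\star$ and $\pi$. On heads, the hidden segment has law $P$. On tails, the generated segment has law $Q$. In both cases, the acceptance probability is a function of $\tau$.

Suppose a teacher segment $\tau$ is accepted. Averaging over the independent negative examples gives
$$\mathbb E\big[e^{-X/2}\mid\tau,\text{ accepted}\big]=\sqrt{\frac{Q(\tau)}{P(\tau)}}\ \prod_{t\in I}\sum_{s'}\sqrt{\pi(s'\mid s_{t-1},w_t)\,\pi^\star(s'\mid s_{t-1},w_t)}\ \le\sqrt{\frac{Q(\tau)}{P(\tau)}},$$
by Cauchy–Schwarz. For an accepted learner segment, the symmetric calculation gives the bound $\sqrt{P(\tau)/Q(\tau)}$.

A rejected draw has $X=0$ and $C=3$. Therefore
$$\mathbb E\big[e^{-X/2+\mu(C-3)}-1\mid x,I,s_a\big]\le\frac{\Gamma_I}{10c_I},$$
where
$$\Gamma_I=\sum_\tau\Big[D_I^+\big(e^{\mu|I|}\sqrt{PQ}-P\big)+D_I^-\big(e^{\mu|I|}\sqrt{PQ}-Q\big)\Big].$$

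We have $\mu|I|\le1/2$, so $e^{\mu|I|}-1\le2\mu|I|$. Also,
$$\sqrt{PQ}=Q+\sqrt Q\big(\sqrt P-\sqrt Q\big)\le\tfrac32Q+\tfrac12\big(\sqrt P-\sqrt Q\big)^2.$$
Identity (3) follows from $D^\pm=(|D|\pm D)/2$. Combining it with these two bounds gives
$$\Gamma_I\le\sum_\tau\Big[-\tfrac12D_I(P-Q)-\big(\tfrac12-\mu|I|\big)|D_I|\big(\sqrt P-\sqrt Q\big)^2+3\mu|I|\,|D_I|\,Q\Big].$$
The middle term is nonpositive, and $\sum_\tau D_IQ=0$ by Lemma 5. Thus
$$\Gamma_I\le-\tfrac12\,\mathbb E_{\pi^\star}[D_I\mid s_a]+3\mu|I|\,\mathbb E_\pi[|D_I|\mid s_a].$$

Now average over $x$ and the teacher's state $s_a$, and sum over $I$. Let $\mathcal U=\mathbb E_{\rho}\mathbb E_{\pi^\star}\sum_IU_I\ge0$. By (4) and item 2 of Lemma 5,
$$\sum_I\mathbb E\,\Gamma_I\le-\tfrac12\big(\varepsilon-\beta+\gamma\,\mathcal U\big)+3\mu\big(2B+5B\,\mathcal U\big).$$
The parameters satisfy $15\mu B\le\gamma/2$ and $6\mu B\le\varepsilon/20$. The right side is therefore at most $-\varepsilon/4+\varepsilon/20=-\varepsilon/5$. Since $I$ is selected with probability $c_I/Z$,
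$$\mathbb E\,e^{-X/2+\mu(C-3)}\le1-\frac{\varepsilon}{50Z}=1-4\mu\le e^{-3\mu}.\qquad∎$$

### B.3 Proof of Theorem 1

**Queries.** The charge of a draw bounds both its number of queries and its number of pairs. The total charge is at most $\Lambda+B+3\le2\Lambda$.

**Margin.** The draws are independent and identically distributed. By Lemma 6, $\exp\big(\sum_{i\le k}(-X_i/2+\mu C_i)\big)$ is a nonnegative supermartingale. The algorithm stops after at most $\Lambda$ draws. By optional stopping and Markov's inequality, with probability at least $1-\delta$,
$$-\tfrac12\mathsf m(\mathcal D)+\mu\Lambda\le\ln(1/\delta).$$
Since $\mu\Lambda=1+\ln(1/\delta)$, this gives $\mathsf m(\mathcal D)\ge2$.

**Running time.** Each score is built from expectations under $\pi$, nested to depth at most three. The innermost is $V$. The next are $v_I$ and the centering term in $M_I$. The outermost is $\mathbb E_\pi[U_{I''}\mid s_a]$.

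Each integrand is bounded and is $O(1)$-Lipschitz in the inner quantities. Nested Monte Carlo and Hoeffding's inequality therefore estimate $D_I$ to within $\zeta$, with probability at least $1-\zeta$, in time $\mathrm{poly}(T,1/\zeta)$.

Scores are used only in the acceptance probabilities, which we truncate to $[0,1]$. These probabilities are $B$-Lipschitz in the score. The implemented and ideal algorithms can thus be coupled to agree except with probability $\Lambda(B+1)\zeta$. Take $\zeta=\delta/(\Lambda(B+1))$. ∎

## Appendix C: Analysis of $\mathsf{AutoContrast}$ (Proof of Theorem 2)

**Fact 7 (Vaidya, 1996).** *Let $\mathcal K\subset\mathbb R^d$ be a convex set that lies within distance $R'$ of the origin and contains a ball of radius $\varrho$. There is a deterministic algorithm that proposes points $\theta_1,\theta_2,\dots$ with the following guarantee. Suppose that each proposal $\theta_j\notin\mathcal K$ is answered with a vector $z_j$ such that $\langle\theta-\theta_j,z_j\rangle>0$ for all $\theta\in\mathcal K$. Then the algorithm proposes a point of $\mathcal K$ within $O(d\log(2dR'/\varrho))$ rounds, using $\mathrm{poly}(d,\log(R'/\varrho))$ arithmetic operations.*

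We halt the method if it exceeds this operation count. We show that Algorithm 2 with parameter $\varepsilon$ has error at most $6\varepsilon$.

**Generalization.** Since $\|\phi\|_2\le1$, every transition in the support satisfies $|\ln(\pi_\theta/\pi_{\theta'})|\le2\|\theta-\theta'\|_2$. The two trace laws are therefore within $2T\|\theta-\theta'\|_2$ in total variation.

On each instance, the reward gap and the answer-distribution error are thus $2T$-Lipschitz functions of $\theta$ with values in $[-1,1]$. Apply Hoeffding's inequality on an $\varepsilon/(8T)$-net of the ball of radius $R+1$. With $n=O(d\iota/\varepsilon^2)$, the empirical and population losses differ by at most $\varepsilon$ throughout this ball, with probability at least $1-\delta/4$.

**Estimation.** A law on $[K]$ can be estimated to total variation $\varepsilon$, with failure probability $\delta'$, from $O((K+\log(1/\delta'))/\varepsilon^2)$ samples. Using $O((K+\iota)/\varepsilon^2)$ samples for each answer law and $O(\iota/\varepsilon^2)$ for each reward, all these estimates are accurate with probability at least $1-\delta/4$. Only the estimates $\widetilde q_x$ use queries.

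**Termination.** Call round $j$ *violating* if $\|\theta_j\|_2>R+1$, or if it calls $\mathsf{Contrast}$ with a test whose gap on $\widehat\rho$ is at least $\varepsilon$. Apply Theorem 1 conditionally on the past and take a union bound. With probability at least $1-\delta/4$, every call in a violating round returns margin at least $2$. Assume that this event and the two above hold.

Let $\mathcal K$ be the ball of radius $\varrho=1/(8\Lambda)$ around $\theta^\star$. If $\|\theta_j\|_2>R+1$, the cut $-\theta_j$ strictly separates $\theta_j$ from $\mathcal K$.

In any other violating round, (1) gives $\langle\theta^\star-\theta_j,z(\mathcal D_j)\rangle\ge2$. Under the misspecification of Remark 2, each of the at most $2\Lambda$ pairs changes this quantity by at most $1/(2\Lambda)$, so it is still at least $1$. Since $\|z(\mathcal D_j)\|_2\le4\Lambda$, every $\theta\in\mathcal K$ satisfies
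$$\langle\theta-\theta_j,z(\mathcal D_j)\rangle\ge1-4\Lambda\varrho>0.$$

Every violating round therefore has $\theta_j\notin\mathcal K$ and supplies a valid cut. Because $\Lambda$ depends only logarithmically on $N$, we can choose $N=O(d\iota)$ larger than the round bound of Fact 7. Hence the algorithm reaches a round that is not violating.

**Goal (R).** The proposal in that round has empirical gap less than $\varepsilon$. Selection by estimated reward loses at most $2\varepsilon$, and generalization loses at most $\varepsilon$. The output has gap at most $4\varepsilon$.

**Goal (D).** If a round reaches $\mathsf{Contrast}$, its test has gap at least
$$\mathbb E_{\widehat\rho}\mathrm{TV}(\widetilde p_x,\widetilde q_x)-2\varepsilon>\varepsilon,$$
so that round is violating. The non-violating round must therefore output its proposal. The empirical error of this proposal is at most $5\varepsilon$, and its population error is at most $6\varepsilon$.

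**Cost.** The calls to $\mathsf{Contrast}$ make at most $2N\Lambda=O(d\sqrt T\,\iota^3/\varepsilon)$ queries. For goal (D), Step 1 adds $O(n(K+\iota)/\varepsilon^2)$ queries. Every step runs in polynomial time. ∎

## Appendix D: Proofs of the Lower Bounds

Our assumption implies the existence of pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). That is, there is a polynomial-time family $F_k:\{0,1\}^\lambda\to\{\pm1\}$, indexed by $k\in\{\pm1\}^\lambda$, with the following property. For uniform $k$, every polynomial-size oracle circuit has negligible advantage in distinguishing $F_k$ from a uniformly random function. The same holds for a family with $\lambda$-bit outputs.

We write $\mathrm{negl}$ for quantities of size $\lambda^{-\omega(1)}$. Words are written out explicitly, so an efficient learner opens runs of polynomial total length.

### D.1 Proof of Theorem 3

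**Construction.** The teacher has keys $k_1,\dots,k_m$. A letter is a pair $(i,u)\in[m]\times\{0,1\}^\lambda$. A state is a pair $(y,\sigma)$, where $y$ is a signed $\lambda$-bit counter with wraparound and $\sigma\in\{\pm1\}^\lambda\cup\{\bot,\circ\}$ is a *register*.

On the letter $(i,u)$, the teacher makes two independent updates.

- It adds an increment to $y$. The increment is $F_\sigma(u)$ if $\sigma$ is a string, a uniform sign if $\sigma=\bot$, and $0$ if $\sigma=\circ$.
- With probability $p$ it *loads* $k_i$ into the register. Otherwise it sets the register to $\bot$.

An instance from $\rho$ starts at $(0,\circ)$ and repeats one uniformly random letter $T$ times. The answer is the sign of $y$, with $\mathrm{sign}(0)=1$. The verifier checks whether the answer equals $F_{k_i}(u)$.

To make this log-linear, put the law of the increment in $\pi_0$. Give the next register $\bot$ base weight $1-p$ and feature zero. Give each string $\sigma'$ base weight $p(2\cosh\lambda)^{-\lambda}$ and feature $\sigma'/\sqrt\lambda$, placed in the $i$th of $m$ blocks. Every $\pi_\theta$ draws its register from a mixture of $\bot$ and a product distribution, so it can be sampled efficiently.

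At $\theta^\star=\lambda^{3/2}(k_1,\dots,k_m)$, a load has probability exactly $p$. The loaded string differs from $k_i$ with probability at most $\lambda e^{-2\lambda}$. Over polynomially many steps this difference is negligible, so we analyze the teacher that loads $k_i$ exactly.

Choose the keys independently and uniformly. Say that key $i$ is *exposed* if a query returns a state whose register the teacher loaded with $k_i$.

**Step 1: Exposing keys is expensive.** Condition on the keys and on the learner's coins. Whenever a run is opened, condition also on all of its increments.

The load indicator at time $t$ affects only the increment at time $t+1$. Given the increments, the indicators are therefore independent. By Bayes' rule, each equals one with probability at most
$$\frac{p}{p+(1-p)/2}\le2p.$$
Under this conditioning, a query reveals only the indicator at the queried position, and verifier calls reveal nothing. Hence
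$$\mathbb E[\#\text{exposed keys}]\le2p\,n_{\rm query}.\tag{7}$$

**Step 2: Prediction requires exposure.** Suppose the learner's output yields an efficient predictor $f(i,u)$ of $F_{k_i}(u)$. Fix $i$, and consider a distinguisher with an oracle $\mathcal O$ that is either $F_{k_i}$ or a random function.

The distinguisher samples the other keys and simulates training. It represents teacher-loaded copies of $k_i$ by a placeholder, and uses $\mathcal O$ for their increments and for the verifier. It evaluates $F$ directly on registers supplied by the learner. It aborts if key $i$ is exposed. Otherwise it draws a fresh $u$ and compares $f(i,u)$ with $\mathcal O(u)$.

When $\mathcal O=F_{k_i}$, the simulation is exact up to the abort. When $\mathcal O$ is random, $u$ was not queried earlier except with negligible probability. In that case the outcomes "correct" and "incorrect" are equally likely. Pseudorandomness now gives, in the real experiment,
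$$\Pr[f(i,u)\ne F_{k_i}(u)]\ge\tfrac12\Pr[\text{key }i\text{ is not exposed}]-\mathrm{negl}.$$
Averaging over $i$, we conclude that for large $\lambda$,
$$\Pr[f\text{ errs}]\le\tfrac38+\mathrm{negl}\quad\Longrightarrow\quad\mathbb E[\#\text{exposed keys}]\ge m/5.\tag{8}$$

**Step 3: A successful learner predicts.** On an instance from $\rho$, the final counter is a sum of $L=T-1$ independent signs, each with mean $pF_{k_i}(u)$. The number $L$ is odd. Write $1/2+a(p)$ for the probability that the answer equals $F_{k_i}(u)$.

*Goal (D).* We have $a(0)=0$, and differentiating the binomial tail gives
$$a'(p)=\frac L2\binom{L-1}{(L-1)/2}2^{-(L-1)}(1-p^2)^{(L-1)/2}.$$
Hence $a(p)\ge c\,p\sqrt T$ for $p\le T^{-1/2}$, where $c>0$ is an absolute constant. Set $\varepsilon_0=c/16$ and $p=16\varepsilon/(c\sqrt T)$, so that $a(p)\ge16\varepsilon$.

Let $f$ estimate $\widehat q_x(1)$ to within $a(p)/2$ by sampling, and output $1$ exactly when the estimate exceeds $1/2$. Except with negligible probability, $f$ is correct whenever $\mathrm{TV}(q_x,\widehat q_x)<a(p)/2$.

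If the learner meets (D), Markov's inequality bounds the error of $f$ by $2\varepsilon/a(p)+\mathrm{negl}\le1/8+\mathrm{negl}$. Including the learner's failure probability, the error is at most $3/8+\mathrm{negl}$. By (7) and (8),
$$n_{\rm query}\ge\frac{m}{10p}=\Omega\big(m\sqrt T/\varepsilon\big).$$

*Goal (R).* Set $p=3/\sqrt L$. By Hoeffding's inequality, the teacher errs with probability at most $e^{-9/2}<1/16$. Let $f$ be one sampled answer of $\widehat\pi$. If the learner meets (R) with $\varepsilon=1/16$, then $f$ errs with probability at most $1/8$. As before, $n_{\rm query}\ge m/(10p)=\Omega(m\sqrt T)$. ∎

### D.2 Proof of Theorem 4a

Use the construction above with $m=1$ and $p=4/T$, but make the increment zero when the register is $\bot$. The counter now moves only toward $F_{k_1}(u)$. The teacher is correct with probability at least $1-(1-p)^{T-1}\ge15/16$ for large $T$.

Under either goal, one sampled answer of the learned model is then a predictor with overall error at most $3/8+\mathrm{negl}$. So (8) applies.

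Each query is the only look at its run, and so it exposes the key with probability at most $p$. Therefore $p\,n_{\rm query}\ge1/5$, which gives $n_{\rm query}\ge T/20$. ∎

### D.3 Proof of Theorem 4b

Use one key $k$, a one-letter alphabet, $p=4/T$, and a pseudorandom function with $\lambda$-bit outputs. Keep the register, and replace the counter by a list of the last $T$ entries, initially empty.

Each step appends an entry $(u,\xi)$ with a fresh uniform $u\in\{0,1\}^\lambda$. If the register holds a string $\sigma$, then $\xi=F_\sigma(u)$. Otherwise $\xi$ is uniform. The class is log-linear exactly as before.

Let $\mathcal S$ contain every $u$ generated in the teacher's runs during training. Call a state a *forgery* if its list contains an entry $(u,F_k(u))$ with $u\notin\mathcal S$.

The set $\mathcal S$ has polynomial size. A fresh terminal state of the teacher is thus a forgery with probability at least $15/16-\mathrm{negl}$. If the learner succeeds, a sample from its model is a forgery with overall probability at least $\frac34\cdot\frac78-\mathrm{negl}>0.65$.

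Now run the simulation of Step 2 with a random function in place of $F_k$. Except for a negligible chance of a repeated $u$, the entries are uniform and independent of the load indicators. Exposure therefore has probability at most $p\,n_{\rm query}+\mathrm{negl}$. A forgery without exposure has negligible probability, because it requires guessing the function at a new input.

The distinguisher can recognize both events. By pseudorandomness, both bounds also hold in the real experiment, up to negligible terms. Hence $p\,n_{\rm query}\ge0.6$, which gives $n_{\rm query}\ge T/7$. ∎

### D.4 Proof of Theorem 4c

**Construction.** Let $p=4/T$ and $\alpha=4/\sqrt T$. A letter is a string $u\in\{0,1\}^\lambda$. A state is a pair $(y,\nu)\in\{-1,0,1\}\times\{\pm1\}^{\lambda^2}$. An instance starts with $y=0$ and a fixed $\nu$, and repeats one uniformly random letter. The answer is $\mathrm{sign}(y)$.

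The class has one model $\pi_b$ for each $b\in\{-1,0,1\}^{\lambda^2}$. At every step, $\pi_b$ draws a fresh $\nu$ with independent coordinates of means $\alpha b_j$. Independently, it updates $y$. A nonzero $y$ never changes. From $y=0$, there are two cases.

- If $b$ has a zero coordinate, call $\pi_b$ a *decoy*. It moves to each of $+1$ and $-1$ with probability $p$, and otherwise stays at $0$.
- If $b$ has no zero coordinate, split $b$ into $\lambda$ blocks of length $\lambda$. Let $k(b)\in\{\pm1\}^\lambda$ list the products of the blocks. The model moves to $F_{k(b)}(u)$ with probability $p$, and otherwise stays at $0$.

The teacher is a uniformly random non-decoy, and the verifier checks for the answer $F_{k(b)}(u)$.

**Maximum likelihood is easy.** Take any dataset of transitions with nonnegative weights of total $\omega$. Let $\bar\nu_j$ be the weighted sum of the $j$th coordinates of the next states.

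Consider a non-decoy $b$ with $b_j\bar\nu_j\le0$ for some $j$. At least half of the weight lies on examples with $b_j\nu_j=-1$. Setting $b_j$ to zero therefore increases the log-likelihood of the $\nu$ part by at least
$$-\tfrac\omega2\ln(1-\alpha^2)\ge\omega\alpha^2/2=2p\omega.$$

The new model is a decoy. Every $y$-transition is at most $(1-p)/(1-2p)\le e^{2p}$ times as likely under a non-decoy as under a decoy. The $y$ part thus loses at most $2p\omega$, and the total likelihood does not decrease.

It follows that some maximizer is either a decoy or the single non-decoy $b=\mathrm{sign}(\bar\nu)$. All decoys have the same $y$ part. To find the best decoy, try each coordinate as a forced zero and optimize the other coordinates separately. Comparing the result with $\mathrm{sign}(\bar\nu)$ gives a maximizer in polynomial time.

**Learning is hard.** Suppose that $n_{\rm query}\le T/64$. Each newly queried position reveals a fresh vector $\nu$, which is independent of the $y$ process given $b$. We may therefore draw all these vectors in advance. Call the collection $\mathcal N$.

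For one coordinate of one vector, the laws under $b_j=1$ and $b_j=-1$ have Hellinger affinity $\sqrt{1-\alpha^2}$. The expected absolute posterior bias of $b_j$ equals the total variation distance between the two product laws. Thus
$$\mathbb E\big|\mathbb E[b_j\mid\mathcal N]\big|\le\sqrt{1-(1-\alpha^2)^{n_{\rm query}}}\le\alpha\sqrt{n_{\rm query}}\le\tfrac12.$$

Different coordinates, together with their observations, are independent. Each bit of $k(b)$ therefore has expected absolute posterior bias at most $2^{-\lambda}$. Hence $(k(b),\mathcal N)$ is within $\lambda2^{-\lambda}$ in total variation of a uniform key paired with an independent copy of $\mathcal N$.

In the independent experiment, all of training can be simulated with oracle access to $F_k$. By pseudorandomness, the learned model predicts $F_k(u)$ on a fresh $u$ with error at least $1/2-\mathrm{negl}$.

On the other hand, the teacher is correct with probability at least $1-e^{-4}>15/16$. A learner that succeeded at either goal would therefore have overall error at most $3/8$, a contradiction. So $n_{\rm query}>T/64$. ∎
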